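# Joint ellipticity and the computational barrier in tensor inverse regression

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62B05, 62H12, 60G09, 68Q17

*Keywords:* Sufficient dimension reduction; Central tensor subspace; Rotatable arrays; Stable rank; Low-degree method

**Abstract.** Tensor sliced inverse regression allows predictors that are elliptical along each mode without being jointly elliptical. For normal predictors with $m$ modes of length $p$, polynomial-time estimation is believed to need about $p^{m/2}$ observations, although there are only $O(p)$ parameters. We determine how this barrier depends on the predictor distribution. For rank-one linear regression with normal errors on any standardized, mode-wise elliptical three-mode predictor of norm $O(p^{3/2})$, the threshold is $p\min(r,\sqrt p)$, where $r$ is a stable rank of the predictor. We then treat any fixed order, ranks and link, for standardized mode-wise elliptical laws that extend to infinite arrays and have all moments. The threshold is $p^{k^*/2}$ for an integer $k^*$, and it is attained by an inverse regression procedure that needs only $k^*$ and the sum of the ranks. For injective single-index links with normal errors we give $k^*$ in closed form. In that setting, with three modes, the barrier is present exactly when the predictor is jointly elliptical. Thresholds hold up to arbitrarily small powers of $p$. The upper bounds are unconditional. The lower bounds are low-degree bounds for an associated testing problem and require an envelope condition on the response.

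## 1. Introduction

Sliced inverse regression (SIR), due to Li [15], estimates the few linear combinations of a predictor on which a response $Y$ depends. For a tensor-valued predictor $\mathcal X\in\mathbb R^{p\times\cdots\times p}$ with $m$ modes, write $\mathcal X[B]=\mathcal X\times_1B_1^T\cdots\times_mB_m^T$. Dimension folding [14] seeks semi-orthogonal matrices $B_j\in\mathbb R^{p\times d_j}$ such that
$$Y\perp\!\!\!\perp\mathcal X\mid\mathcal X[B].\tag{1}$$
When $\mathrm{Span}(\bigotimes_jB_j)$ is contained in every other subspace of this kind, it is called the central tensor subspace (CTS).

Ding and Cook [7] estimated the CTS by tensor SIR. Their aim was a fast method for data with far fewer observations than entries. They stressed that their method needs elliptical symmetry only along each mode, whereas methods built on $\mathrm{vec}(\mathcal X)$ are usually justified by joint ellipticity. Their theory keeps $p$ fixed, so it does not say how many observations a fast method needs.

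Later work gave a discouraging answer for normal predictors. Even in a rank-one linear model, low-degree polynomial and statistical query methods need about $p^{m/2}$ observations [6,17]. For vector predictors, the dependence of such barriers on the link is understood under normality [4,5] and under spherical symmetry [9,13]. All of these results concern jointly elliptical predictors.

In this paper we show that the distinction drawn by Ding and Cook decides the size of the barrier. Subject to the conditions stated below, we obtain three results.

(i) For rank-one linear regression on a three-mode predictor that is spherical along each mode, the threshold is $p\min(r,\sqrt p)$. Here $r$ is the smallest stable rank of the three unfoldings (Theorem 1).

(ii) For every such predictor law of order $m\ge2$ that extends to an infinite array, and every fixed link, the threshold is $p^{k^*/2}$ for an integer $k^*$ (Theorems 2 and 3).

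(iii) For injective single-index links, $k^*$ is an explicit function of the way the modes are coupled (Theorem 4). With three modes, the threshold is $p^{3/2}$ under joint ellipticity and $p$ under every other law in (ii). With any number of modes, adding a fixed nonzero multiple of a random rank-one tensor to a normal predictor lowers the threshold from $p^{m/2}$ to $p$.

By a threshold we mean two statements, each up to a factor $p^\delta$ with $\delta>0$ arbitrary. Above it, a polynomial-time estimator is consistent. Below it, statistics of low order fail at a testing problem that a consistent estimator would solve. The second statement is the customary evidence of hardness [8,12], and is not a bound for all polynomial-time algorithms.

Section 2 treats three-mode linear regression. Section 3 introduces the general model and procedure, and Section 4 gives their large sample properties. Section 5 relates the results to other methods, and Section 6 discusses their limits. Proofs are in the Appendix.

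## 2. Three-mode tensor regression

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms. A frame is a matrix with orthonormal columns, and a letter without a mode subscript denotes the whole $m$-tuple. For vectors $u_j$, $\mathcal X(u_1,\dots,u_m)$ is the scalar $\mathcal X[u]$.

Limits are taken as $p\to\infty$ with $m$ and $d_1,\dots,d_m\ge1$ fixed, and constants $C$ do not depend on $p$. An estimator $\hat B$ is consistent if $\max_j\|P_{\hat B_j}-P_{B_j}\|\to0$ in probability for every sequence of true frames $B$.

### 2.1. Symmetry and low-order statistics

**Definition 1.** A random tensor $\mathcal X$ is *mode-wise spherical* if $\mathcal X[O]$ has the same law as $\mathcal X$ for all orthogonal $O_1,\dots,O_m$. It is *jointly spherical* if $\mathrm{vec}(\mathcal X)$ is spherical. The corresponding *elliptical* tensors are $\mathcal X[S]$ with $S_1,\dots,S_m$ invertible.

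An integrable mode-wise elliptical tensor satisfies the tensor linearity condition of [7] in every direction. This follows by reflecting one mode of the spherical tensor.

**Definition 2.** A statistic has *order* $D$ if it is a sum of square-integrable functions, each involving at most $D$ observations. For two laws $\mathbb P_0,\mathbb P_1$ of the sample, let
$$\mathrm{Adv}_D=\sup_S\frac{\mathrm E_1S-\mathrm E_0S}{\{\mathrm{var}_0(S)\}^{1/2}},$$
where the supremum is over statistics of order $D$.

This class, considered in [2], contains all polynomials of degree $D$ and all U-statistics of degree $D$ with arbitrary kernels. To *censor $Y$ at $b$* means to merge all values with $|Y|>b$ into one category.

### 2.2. The stable rank law

Let $m=3$, and let $\mathcal X$ be mode-wise spherical with
$$\mathrm E\|\mathcal X\|_F^2=p^3,\qquad\|\mathcal X\|_F^2\le Cp^3.\tag{2}$$
Its law may otherwise vary arbitrarily with $p$. Suppose that
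$$Y=\langle\mathcal X[B],\theta\rangle+\varepsilon=\langle\mathcal X,\Theta\rangle+\varepsilon,\tag{3}$$
where $\varepsilon$ is an independent $N(0,1)$ error. The core $\theta$ is fixed and has full multilinear rank, meaning that its $j$-th unfolding has rank $d_j$. With $\mathbf X_{(j)}$ the $j$-th unfolding of $\mathcal X$, define
$$\rho_j=p^{-3}\mathbf X_{(j)}\mathbf X_{(j)}^T,\qquad 1/r=\max_j\mathrm E\,\mathrm{tr}(\rho_j^2).$$
If $\mathrm{tr}\rho_j=1$ and $\mathbf X_{(j)}$ has $s$ equal nonzero singular values, then $\mathrm{tr}(\rho_j^2)=1/s$. Thus $r$ is a stable rank, and $1/C\le r\le p$.

Let $M^\circ=M-p^{-1}\mathrm{tr}(M)I$ denote the traceless part of a $p\times p$ matrix.

**Lemma 1.** *Let $\omega_j=\mathrm E\|\rho_j^\circ\|_F^2$. Under (2) and (3), $\mathrm E(Y\mathcal X)=\Theta$ and*
$$\mathrm E(Y^2\rho_j^\circ)=\frac{2p\,\omega_j}{(p-1)(p+2)}\big(\Theta_{(j)}\Theta_{(j)}^T\big)^\circ.\tag{4}$$

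Tensor SIR averages $\mathbf X_{(j)}\mathbf X_{(j)}^T$ over the sample and uses the result only for standardization. By (4), the variation of this matrix between observations itself identifies $B_j$. This suggests the following procedure, in which the sample is split into halves.

1. If $r>\sqrt p$, compute the averages $\bar T,\bar T'$ of $Y\mathbf X_{(j)}$ on the two halves. Take $\hat B_j$ to be the $d_j$ leading left singular vectors of $\bar T\bar T'^T$, for $j=1,2,3$, and stop.
2. Otherwise, label the modes so that mode 1 attains the maximum defining $r$. Take $\hat B_1$ to be the $d_1$ leading eigenvectors of the average of $Y^2\rho_1^\circ$ on the first half.
3. For each column $v$ of $\hat B_1$, let $\bar T_v$ be the average of $Y\mathcal X(v,\cdot,\cdot)$ on the second half. Obtain $\hat B_2$ and $\hat B_3$ from the leading eigenvectors of $\sum_v\bar T_v\bar T_v^T$ and $\sum_v\bar T_v^T\bar T_v$.

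For the lower bound, let $\mathbb P_1$ be the law of the sample when $B$ is drawn once, uniformly at random. Let $\mathbb P_0$ be the law obtained by then applying independent uniform rotations to the modes of each observed predictor. These rotations erase $B$.

**Theorem 1.** *Let $\mathcal X$ be mode-wise spherical, assume (2) and (3), and fix $\delta>0$.*

(i) *If $n\ge p^{1+\delta}\min(r,\sqrt p)$, the procedure is consistent.*

(ii) *Suppose that $d_1=d_2=d_3=1$ and $n\le p^{1-\delta}\min(r,\sqrt p)$. Censor $Y$ at $p^{\delta/2}$, which changes no observation with probability tending to one. Then $\mathrm{Adv}_D\to0$ for $D\le p^{\delta/3}$.*

## 3. Multiple mode predictors and general links

### 3.1. The model and its exponent

Let $m\ge2$. We now take the predictor to be the corner of side $p$ of a fixed infinite array, also denoted by $\mathcal X$.

**Assumption 1.** Every finite corner of $\mathcal X$ is mode-wise spherical. The entries have variance one and finite moments of all orders.

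Such arrays are called separately rotatable. By a theorem of Kallenberg [10], [11, Chapter 8], extending work of Aldous [1] on matrices, they can be represented as
$$\mathcal X_{i_1\cdots i_m}=\sum_\pi\ \sum_{l\in\mathbb N^\pi}c^\pi_l\prod_{J\in\pi}G^J_{i_J,\,l_J}.\tag{5}$$
Here $\pi$ ranges over the partitions of $\mathcal M=\{1,\dots,m\}$, and $i_J=(i_j)_{j\in J}$. The $G$'s are independent $N(0,1)$ variables. The coefficients $c$ are independent of $G$ and almost surely square summable.

The one-block partition gives scale mixtures of normal arrays. By Freedman's theorem, which is the case $m=1$ of (5), these are the only jointly spherical infinite arrays.

Given $(c,G)$, the response is drawn from a kernel $Q(\cdot\mid\mathcal X[B])$ that does not depend on $p$. We call $Q$ the link. For bounded $g$, put $F_g=\mathrm E\{g(Y)\mid\mathcal X[B]\}$.

Let $K=(K_1,\dots,K_m)$ be a tuple of subspaces $K_j\subseteq\mathbb R^{d_j}$, representing the directions already found. Call $K$ *proper* if $K_j\ne\mathbb R^{d_j}$ for some $j$. Let $V_j$ and $U_j$ be frames spanning $B_jK_j$ and $B_jK_j^\perp$. We write $\mathcal X[V,U]$ for the reduction by the frames $(V_j,U_j)$, and regard $F_g$ as a function of it.

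Extend $G^J$ multilinearly in $i_J$. The variables $G^J(u_J;l)$, with each $u_j$ a column of $(V_j,U_j)$, are independent and standard normal. Define the *weight* of such a variable to be the number of its arguments taken from $U$. The weight of a product of Hermite polynomials in these variables is the sum of degree times weight over its factors.

Let $\Pi_s$ be the $L^2$ projection onto the closed span of the products of weight $s$, with coefficients depending on $c$. Define
$$\ell(K)=\min\{s\ge1:\Pi_sF_g\ne0\text{ for some bounded }g\},\qquad k^*=\sup_{K\text{ proper}}\ell(K).$$
These numbers do not depend on $p$ or $B$.

**Lemma 2.** (i) *Let $W_j\perp B_j$ be frames of the same sizes as the $U_j$, and let $U_t=tU+\sqrt{1-t^2}\,W$. For square-integrable $F,F'$ and $|t|\le1$,*
$$\mathrm E\{F(\mathcal X[V,U])F'(\mathcal X[V,U_t])\}=\sum_{s\ge0}t^s\langle\Pi_sF,\Pi_sF'\rangle.\tag{6}$$
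*In particular, $k^*$ does not depend on the choice of representation (5).*

(ii) *If $B$ spans the CTS for some $p\ge2\max_jd_j$, then $k^*<\infty$.*

The next assumption therefore holds whenever $B$ spans the CTS. No coverage condition is needed.

**Assumption 2.** $k^*<\infty$.

### 3.2. Methodology

Let $E=(E_1,\dots,E_m)$ be frames. A *pattern of order $e$* is a product $M(E;w_1,\dots,w_e)$ of factors $\mathcal X(u_1,\dots,u_m)$, in which each argument $u_j$ is either a column of $E_j$ or one of the free vectors $w_1,\dots,w_e$. Each free vector occurs exactly once in the product, and each factor contains at least one free vector.

A *feature* consists of a pattern and a function
$$h(y,z)=1(y\le b_0)\cos(\langle b,z\rangle+b_1)$$
with rational $b_0,b_1,b$, to be evaluated at $(Y,\mathcal X[E])$.

The inputs of the procedure are an integer $k\ge2$ and $d=\sum_jd_j$. For each possible shape of $E$, fix an enumeration of the features of orders $1,\dots,k$.

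1. Split the sample into $2d$ equal parts. Start with empty frames $V_1,\dots,V_m$.
2. Complete each $V_j$ uniformly at random to an orthogonal matrix $(V_j,W_j,N_j)$, where $W_j$ has $d+k$ columns. Put $E_j=(V_j,W_j)$.
3. For the $i$-th feature, $i\le p$, form the array with entries $h(Y,\mathcal X[E])M(E;w_1,\dots,w_e)$, where each free vector runs over the columns of the $N_j$ of its mode. Set entries with a repeated column number to zero. Unfold along the first index to get a matrix $T_i$.
4. Average $T_i$ on two unused parts of the sample to get $\bar T_i$ and $\bar T_i'$. Put $\hat\Sigma_i=\bar T_i\bar T_i'^T$.
5. Choose $i$ maximizing $2^{-i}\|\hat\Sigma_i\|$, and let $\hat u$ be a leading left singular vector of $\hat\Sigma_i$. Append $N_j\hat u$ to $V_j$, where $j$ is the mode of $w_1$.
6. Perform steps 2–5 a total of $d$ times, and return $\hat B=V$.

The running time is polynomial in $n$ and $p$.

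To see why products of entries help, take $\mathcal X=G+\tau\,a_1\otimes a_2\otimes a_3$ with standard normal $G,a_1,a_2,a_3$, and let $Y=\mathcal X_{111}$. The fibre $x=(\mathcal X_{i22})_{i\le p}$ does not contain the active entry. Nevertheless,
$$\mathrm E(Y^2xx^T)=(1+\tau^2)^2I+2\tau^4e_1e_1^T.$$
Thus a $p\times p$ inverse moment contains the first direction with a signal of constant size.

## 4. Large sample properties

**Theorem 2.** *Under Assumptions 1 and 2, let $k\ge k^*$ and $\delta>0$.*

(i) *If $n\ge p^{k/2+\delta}$, the procedure of Section 3.2 is consistent.*

(ii) *Suppose that only $\mathcal X[S]$ is observed, with unknown invertible $S_j$. Then (i) holds, in the standardized scale, after a preliminary standardization. This step uses $O(p^{1+\delta})$ further predictors if $k=2$ and $O(p^{2+\delta})$ if $k\ge3$, and it uses no responses.*

Unknown mode covariances thus leave the order of the sample size unchanged, except possibly when $k=3$.

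For the lower bound, choose $K$ with $\ell(K)=k^*$ and fix the frames $V$. Under $\mathbb P_1$, the frames $U_j\perp V_j$ are drawn once, uniformly at random. Let $\mathcal F$ be generated by $c$ and the variables of weight zero. Under $\mathbb P_0$, the predictor has the same law, but $Y$ is drawn from $\mathrm E\{Q(\cdot\mid\mathcal X[B])\mid\mathcal F\}$. This kernel does not involve $U$.

**Theorem 3.** *Under Assumptions 1 and 2, suppose that the link has densities $f(y\mid z)\le\bar f(y)$ with respect to a measure $\nu$, with $\chi=\int\bar f\,d\nu<\infty$. If*
$$n\,\chi\,D^{k^*/2-1}=o(p^{k^*/2}),$$
*then $\mathrm{Adv}_D\to0$. The same holds if $Y$ is replaced by a function of $Y$ that may depend on $p$. The envelope condition and $\chi$ then refer to the new response.*

A response with $H$ categories or slices has $\chi\le H$. The Appendix shows how a consistent estimator solves the testing problems of Theorems 1 and 3.

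It remains to compute $k^*$. Let $\mathcal J$ be the collection of all blocks of those partitions $\pi$ in (5) for which $\mathrm P(c^\pi\ne0)>0$. Define
$$k_0=\max_{\emptyset\ne R\subseteq\mathcal M}\ \min\Big\{|R|,\ 2\min_{J\in\mathcal J,\ J\cap R\ne\emptyset}|J\cap R|\Big\}.\tag{7}$$
Note that $2\le k_0\le m$. Consider the links
$$Y=\phi(\langle\mathcal X[B],\theta\rangle)+\varepsilon,\tag{8}$$
where $\phi$ is measurable and injective, $\theta$ has full multilinear rank, and $\varepsilon$ is an independent error whose characteristic function has no zeros.

**Theorem 4.** *Under Assumption 1, the following hold.*

(i) *Every link has $k^*\ge k_0$.*

(ii) *Every link of the form (8) has $k^*=k_0$.*

(iii) *If $Y\in\{0,1\}$ and $Q(1\mid z)+Q(1\mid-z)=1$, then $k^*\ge m$.*

**Corollary 1.** *Under Assumption 1 and (8), let $\phi$ have polynomial growth and let $\varepsilon\sim N(0,1)$. Fix $\delta>0$.*

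(i) *The procedure with $k=k_0$ is consistent if $n\ge p^{k_0/2+\delta}$.*

(ii) *If $n\le p^{k_0/2-\delta}$ and $Y$ is censored at $p^{\delta/2}$, then $\mathrm{Adv}_D\to0$ for $D\le p^{\delta/m}$. With probability tending to one, the censoring changes no observation.*

(iii) *For $m=3$, $k_0=3$ if $\mathcal X$ is jointly spherical, and $k_0=2$ otherwise.*

Formula (7) gives the following thresholds. All factors are independent standard normal arrays, and scale is ignored.

| Predictor | Threshold |
|---|---|
| $G^{\mathcal M}$ | $p^{m/2}$ |
| $G^{\mathcal M}+\tau\,a_1\otimes\cdots\otimes a_m$, with $\tau\ne0$ | $p$ |
| $G^{\{1,\dots,s\}}\otimes a_{s+1}\otimes\cdots\otimes a_m$, with $2\le s\le m$ | $p^{s/2}$ |
| $G^{\{1,2\}}\otimes\cdots\otimes G^{\{m-1,m\}}$, with $m\ge4$ even | $p^2$ |

Theorem 4(iii) shows that the gain also depends on the response. Logistic regression without an intercept keeps the $p^{m/2}$ barrier under every law in the class. So does cutting the response of the linear model (3) into two slices at zero.

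## 5. Connections with other methods

### 5.1. Tensor SIR and second-moment methods

Tensor SIR [7] and dimension folding SIR [14] use slice means, which correspond to a pattern with one factor and $m$ free vectors. Patterns with two factors are relatives of SAVE [3] and principal Hessian directions [16]. Those methods were introduced to handle symmetric links. Here second moments are useful even for a linear link, because they can isolate one mode from the others.

### 5.2. Tensor regression

The lower bounds of [6,17] concern the first row of the table. Nearly linear sample sizes were known in two special situations. Shah et al. [19] obtain them from specially designed separable measurements. For a product of normal vectors, a linear response is a polynomial in a few linear combinations of the factors, which is the setting of Chen and Meka [22]. Theorems 1 and 4 cover whole classes of random predictors, including the intermediate exponents, with matching low-order bounds.

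### 5.3. Generative exponents

Several of our devices come from work on vector predictors. The definition of $k^*$ is modelled on the generative leap of Damian et al. [4], which extends [5]. We also take from [4] the sequential scheme, the testing problem that reveals the known directions, and the removal of same-observation products from an unfolded moment. Unfolding estimators for noisy tensors were studied in [18]. The use of spherical harmonics in Theorem 1(ii) follows [9,13], and [13] announces further work on general compact groups.

In our setting the Gaussian variables in (5) are hidden, and their coefficients are unknown, so their Hermite polynomials are not directly available as statistics. The main new step is Lemma A.4, which shows that products of observed entries detect the same order $\ell(K)$. The stable rank law and formula (7) describe an effect of the predictor distribution that has no counterpart for a single mode.

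## 6. Discussion

Mode-wise ellipticity was introduced as a weaker assumption under which inverse regression remains valid. Our results show that it also contains laws under which fast estimation needs far fewer observations. Among the laws of Assumption 1, and for links of the form (8), the jointly elliptical ones have the largest possible exponent.

The results have several limits. The lower bounds concern statistics of low order. The order, ranks and link are fixed, and the modes have equal length. Mode-wise elliptical laws have Kronecker covariance, so other covariances are not covered. For laws that do not extend to infinite arrays, we have treated only three-mode linear regression. Finally, the procedure of Section 3.2 is designed to attain the exponent. Its constants may be large, and we have not studied it numerically.

## Appendix

We begin with two general bounds. For independent uniformly distributed tuples of frames $U,U'$, in spaces of dimension $p-O(1)$, put $\gamma=p^{-1/2}+\max_j\|U_j^TU_j'\|$. Each entry of $U_j^TU'_j$ is an inner product of independent uniform unit vectors, so $\|\gamma\|_t\le C\sqrt{t/p}$ for $t\ge1$.

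**Lemma A.1.** *Let $L_U$ be the likelihood ratio of one observation against $\mathbb P_0$, and let $\kappa=\mathrm E_0\{(L_U-1)(L_{U'}-1)\}$. If $|\kappa|\le a\gamma^2+b\gamma^k$ with $k\ge2$, and $n(a/p+bD^{k/2-1}p^{-k/2})\to0$, then $\mathrm{Adv}_D\to0$.*

**Proof.** Expand the sample likelihood ratio as $\sum_I\mathrm E_U\prod_{i\in I}(L_U^{(i)}-1)$ over subsets $I$ of the sample. The terms are orthogonal under $\mathbb P_0$, and those with $|I|>D$ are orthogonal to every statistic of order $D$. By Cauchy–Schwarz and $\binom nt\le(3n/t)^t$,
$$\mathrm{Adv}_D^2\le\sum_{t=1}^D\binom nt\mathrm E\kappa^t\le\sum_{t\ge1}\{Cn(a/p+bD^{k/2-1}p^{-k/2})\}^t.\qquad\square$$

Revealing latent variables along with each observation can only increase $\mathrm{Adv}_D$, so we may do so when applying this lemma.

We also use the following consequence of [20, Theorem I]. Let $\bar T$ be the mean of $n$ independent copies of a matrix $T$ whose dimensions are polynomial in $p$. With $v=\max(\|\mathrm ETT^T\|,\|\mathrm ET^TT\|)$ and $q\ge2$,
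$$(\mathrm E\|\bar T-\mathrm ET\|^2)^{1/2}\le C\log p\,\big\{\sqrt{v/n}+n^{1/q-1}(\mathrm E\|T\|^q)^{1/q}\big\}.\tag{A.1}$$

**Lemma A.2.** *Let $T$ have mean $\mu$, at most $p$ rows and at most $p^{e-1}$ columns. Let $\bar T,\bar T'$ be independent means of $n$ copies.*

(i) *Suppose that $e\le2$, $n\ge p^{1+\delta}$, and $\|u^TTw\|_q\le C_q$ for all $q$ and all unit vectors $u,w$. Then $\mathrm E\|\bar T-\mu\|^2\to0$.*

(ii) *Suppose that $e\ge3$, $n\ge p^{e/2+\delta}$, and $\|\langle T,H\rangle\|_6\le C\|H\|_F$ for all $H$. Then $\mathrm E\|\bar T\bar T'^T-\mu\mu^T\|\to0$.*

*In both cases $\|\mu\|\le C$, and the convergence is uniform over laws satisfying the hypotheses.*

**Proof.** In (i), $v\le Cp$ and $(\mathrm E\|T\|_F^q)^{1/q}\le C_qp$. Apply (A.1) with $q$ large.

In (ii), put $Z=\bar T-\mu$ and $Z'=\bar T'-\mu$, and note that $\|\mu\|_F\le C$. For a fixed matrix $H$ of the same shape as $T$, the matrix $TH^T$ has
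$$v\le C(\|H\|_F^2+p\|H\|^2),\qquad(\mathrm E\|TH^T\|_F^6)^{1/6}\le C\sqrt p\,\|H\|_F.$$
Since $\sqrt p\le n^{1/3}$, (A.1) with $q=6$ gives
$$\mathrm E\|ZH^T\|\le Cn^{-1/2}\log p\,(\|H\|_F+\sqrt p\,\|H\|).$$
Applied to $T$ itself, (A.1) gives $\mathrm E\|Z'\|\le C\log p\sqrt{p^{e-1}/n}$. Also $\mathrm E\|Z'\|_F\le C\sqrt{p^e/n}$. Taking $H=\mu$ and then $H=Z'$, we bound the expectation in (ii) by $C\log^2p\,(\sqrt{p/n}+p^{e/2}/n)$. $\square$

**Proof of Lemma 1.** Invariance and (2) give $\mathrm{cov}\{\mathrm{vec}(\mathcal X)\}=I$, so $\mathrm E(Y\mathcal X)=\Theta$.

Put $\Gamma=\Theta_{(j)}\Theta_{(j)}^T$. Rotations of the other two modes fix $\rho_j$, and averaging over them gives $\mathrm E(Y^2\mid\rho_j)=1+p\,\mathrm{tr}(\rho_j\Gamma)$. Given its eigenvalues, $\rho_j^\circ$ is invariant under orthogonal conjugation and has mean zero. Conjugation acts irreducibly on the traceless symmetric matrices, a space of dimension $(p-1)(p+2)/2$. The covariance operator of $\rho_j^\circ$ on that space is therefore $2\omega_j/\{(p-1)(p+2)\}$ times the identity. This gives (4). $\square$

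**Proof of Theorem 1(i).** Write $\mathcal X=x[O]$, where $x$ has the law of $\mathcal X$ and the $O_j$ are independent uniform orthogonal matrices. Conditionally on $x$,
$$\|\langle x[O],H\rangle\|_q\le C_q\|H\|_F.\tag{A.2}$$
To see this, realize $O_j$ as the polar factor of a $p\times p$ standard normal matrix $G_j$. Then $\mathrm E(G_j\mid O_j)=c_pO_j$ with $c_p\ge\sqrt p/C$. Jensen's inequality and Gaussian hypercontractivity bound the left side of (A.2) by
$$C_qp^{-3/2}\|\langle x[G],H\rangle\|_2=C_qp^{-3/2}\|x\|_F\|H\|_F.$$
By Hölder's inequality, $Y\mathcal X$ satisfies a bound of the form (A.2) as well.

If $r>\sqrt p$, Lemma A.2(ii) shows that step 1 estimates $\Theta_{(j)}\Theta_{(j)}^T$ in operator norm. This matrix has range $\mathrm{Span}(B_j)$ and fixed nonzero eigenvalues, so consistency follows.

If $r\le\sqrt p$, then $\omega_1\ge1/r-C/p\ge1/(2r)$ for large $p$. Given $x$, for a unit vector $u$, the $L^2$ norm of $|\rho_1^\circ u|^2$ is at most $C\|\rho_1^\circ\|_F^2/p$. Conditional Cauchy–Schwarz and (A.2) then give $\|\mathrm E\{Y^4(\rho_1^\circ)^2\}\|\le C\omega_1/p$. The coefficient in (4) is at least $\omega_1/p$. By (A.1), the error in step 2 divided by this coefficient is of order at most
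$$\log p\,\big(\sqrt{pr/n}+pr\,n^{1/q-1}\big),$$
which tends to zero for large $q$. Hence $\hat B_1$ is consistent.

Conditionally on $\hat B_1$, Lemma A.2(i) shows that $\bar T_v-\Theta(v,\cdot,\cdot)\to0$ in operator norm. The two matrices in step 3 therefore estimate $\Theta_{(2)}\Theta_{(2)}^T$ and $\Theta_{(3)}\Theta_{(3)}^T$. $\square$

**Proof of Theorem 1(ii).** By (A.2), every moment of $Y$ is bounded, which proves the claim about censoring. The censored response has an envelope with integral $\chi\le p^{\delta/2}+1$.

Reveal $x$ and $O$. For fixed $x$ and $y$, consider the function $\varphi(u)=f\{y\mid x(u_1,u_2,u_3)\}$ on the product of three unit spheres, and let $f_0$ be its mean. The likelihood ratio is $\varphi(OB)/f_0$. Let $\varphi_{\mathbf k}$ be the component of $\varphi$ with spherical harmonic degrees $\mathbf k=(k_1,k_2,k_3)$. The Funk–Hecke formula gives
$$\kappa=\sum_{\mathbf k\ne0}s_{\mathbf k}\prod_jP_{k_j}(B_j^TB_j'),\qquad s_{\mathbf k}=\mathrm E\int\frac{\|\varphi_{\mathbf k}\|_2^2}{f_0}\,d\nu,\qquad\sum_{\mathbf k}s_{\mathbf k}\le\chi,$$
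where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$.

Laplace's formula states that $P_k(t)=\mathrm E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^k$, with $\zeta$ a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. The complex number inside has modulus at most one. Hence $|P_k(t)|\le C(|t|+p^{-1/2})^{\min(k,3)}$.

Since $\varphi$ is unchanged when two arguments change sign, only degrees of equal parity occur. Apart from the permutations of $(2,0,0)$, all such $\mathbf k\ne0$ have $\sum_j\min(k_j,3)\ge3$. Therefore
$$|\kappa|\le C(s_{200}+s_{020}+s_{002})\gamma^2+C\chi\gamma^3.$$
By Lemma A.1 and symmetry, it suffices to show that $s_{200}\le C\,\mathrm E\,\mathrm{tr}(\rho_1^2)$. Merging response values decreases $s_{\mathbf k}$ by Cauchy–Schwarz, so we may use the uncensored normal density.

For traceless symmetric $H$, $\mathrm E(u_1^THu_1)^2=2\|H\|_F^2/\{p(p+2)\}$. Thus
$$\|\varphi_{200}\|_2^2=\tfrac12p(p+2)\,\|\mathrm E_u\{\varphi\,(u_1u_1^T)^\circ\}\|_F^2.$$
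Let $\xi=x(\cdot,u_2,u_3)$ and $t=u_1^T\xi/|\xi|$; the event $\xi=0$ contributes nothing. Given $\xi$, the variable $t$ has density proportional to $(1-t^2)^{(p-3)/2}$. Two integrations by parts give
$$p(p+1)\,\mathrm E\{g(t)(t^2-1/p)\}=\mathrm E\{g''(t)(1-t^2)^2\}.$$
Together with rotational symmetry about $\xi$, this yields
$$\mathrm E_u\{\varphi\,(u_1u_1^T)^\circ\}=(p^2-1)^{-1}\big[\mathrm E_u\{f''\,(1-t^2)^2\xi\xi^T\}\big]^\circ,$$
where $f''$ is the second derivative of $f(y\mid z)$ in $z$.

For the normal density, $|f''|\le Cf^{3/4}$, so $\|f''\|_{4/3}\le Cf_0^{3/4}$. Each linear functional of $\xi$ is bilinear in $(u_2,u_3)$, so its $L^8$ norm is at most a constant times its $L^2$ norm. Also $\mathrm E_u\xi\xi^T=p\rho_1$, with $\rho_1$ computed from $x$. For symmetric $H$ with $\|H\|_F=1$, Hölder's inequality now gives
$$\mathrm E_u\{|f''|\,|\xi^TH\xi|\}\le Cf_0^{3/4}\,\big\|\xi^T|H|\xi\big\|_4\le Cf_0^{3/4}\,p\,\mathrm{tr}(\rho_1|H|)\le Cf_0^{3/4}\,p\,\|\rho_1\|_F.$$
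Hence $\|\varphi_{200}\|_2^2/f_0\le Cf_0^{1/2}\,\mathrm{tr}(\rho_1^2)$. Finally, $\int f_0^{1/2}dy\le\{\pi\int(1+y^2)f_0\,dy\}^{1/2}\le C$. $\square$

**Proof of Lemma 2.** A Gaussian variable of weight $s$ built from $(V,U)$ has correlation $t^s$ with its counterpart built from $(V,U_t)$. It is uncorrelated with the other variables of the second system. Mehler's formula gives (6).

If $\ell(K)=\infty$, then (6) at $t=0$ shows that $F_g(\mathcal X[V,U])=F_g(\mathcal X[V,W])$ almost surely for every $g$. So $(V,W)$ satisfies (1), although for proper $K$ its span does not contain that of $B$. Under the hypothesis of (ii), it follows that $\ell(K)<\infty$ for every proper $K$.

Orthogonal changes of frame act strongly continuously on $L^2$, so $\|\Pi_sF_g\|_2$ is continuous in $K$. The sets $\{K\text{ proper}:\ell(K)>s\}$ are therefore compact. They decrease to the empty set, so one of them is empty. $\square$

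For the next lemma, let the columns of $E$ be any finitely supported vectors of bounded length, and allow patterns to have factors without free vectors. Put
$$\mu(w)=\mathrm E\{h(Y,\mathcal X[E])M(E;w)\}.$$
Let $L_j$ be a subspace of bounded dimension containing the columns of $B_j$ and $E_j$. Projections and orthogonality are understood within each mode. A *matching* $\mathfrak m$ is a possibly empty set of disjoint pairs of free vectors, each pair lying in one mode.

**Lemma A.3.** *For measurable $h$ bounded by a polynomial in $z$, there are unique multilinear forms $\tau_{\mathfrak m}$ on $L$ such that*
$$\mu(w)=\sum_{\mathfrak m}\Big(\prod_{\{a,b\}\in\mathfrak m}w_a^Tw_b\Big)\,\tau_{\mathfrak m}(P_Lw_a:a\text{ unmatched}).\tag{A.3}$$
*If $|h|\le1$, then $\|\tau_{\mathfrak m}\|_F\le C$. If $h$ is also Lipschitz in $z$, then $\tau_{\mathfrak m}$ is Lipschitz in $E$ in Frobenius norm, uniformly in $p$.*

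**Proof.** The law of $(\mathcal X,Y)$, and hence $\mu$, is invariant under orthogonal maps fixing $L$ pointwise. Split each $w_a$ along $L$ and $L^\perp$. By the first fundamental theorem for the orthogonal group [21], invariant multilinear forms on $L^\perp$ are combinations of products of inner products. Substituting $P_{L^\perp}=I-P_L$ gives (A.3).

To extract $\tau_{\mathfrak m}(v)$ for unit vectors $v_a\in L$, choose the arguments as follows. Give each matched pair its own vector from an orthonormal system in $L^\perp$. For unmatched $a$, take $w_a=v_a+v_a'$, where the $v_a'$ are orthogonal to $L$ and to that system, and have Gram matrix $eI-(v_a^Tv_b)$ within each mode. The unmatched $w_a$ are then mutually orthogonal. All terms of (A.3) but one vanish, so
$$\tau_{\mathfrak m}(v)=\mu(w).\tag{A.4}$$

This proves uniqueness, and shows that enlarging $L$ does not change $\tau_{\mathfrak m}\circ P_L$. The two bounds follow from (A.4), Hölder's inequality and $\|\mathcal X(u_1,\dots,u_m)\|_q=C_q\prod_j|u_j|$. To compare two values of $E$, take $L$ to contain both. $\square$

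Call frames $E=(V,W)$ *exact* if $\mathrm{Span}(V_j)\subseteq\mathrm{Span}(B_j)$ and $W_j\perp B_j$, where $W_j$ has $d+k$ columns. Exact frames determine $K$ and $\mathrm{Span}(U_j)$ as in Section 3.1. For the $i$-th feature, let $\Lambda_i$ be the restriction of $\tau_\emptyset$ to arguments in the spans of the $U_j$, extended by zero on their orthogonal complements. We identify $\Lambda_i$ with its unfolding along the first index.

**Lemma A.4.** *If $k\ge k^*$, there are $i_0$ and $c_0>0$, not depending on $p$, such that $\max_{i\le i_0}2^{-i}\|\Lambda_i\|^2\ge c_0$ for all exact frames with $K$ proper.*

**Proof.** By invariance, $\|\Lambda_i\|$ depends only on the frames $B_j^TV_j$. These range over a compact set, and the dependence is continuous by Lemma A.3. It therefore suffices to show that the $\Lambda_i$ cannot all vanish.

Suppose that they do. By (A.4), each entry of $\Lambda_i$ is the expectation of $h(Y,\mathcal X[E])$ times a random variable that has all moments and does not depend on $h$. The functions $h$ in our list determine finite signed measures. Hence these entries vanish for every $h$ bounded by a polynomial in $z$. They also vanish for patterns having factors without free vectors, because such factors can be absorbed in $h$.

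Let $W_j'$ consist of the first $\dim K_j^\perp$ columns of $W_j$. Consider any such $h$ and any pattern of order at most $k$ that involve only the columns of $(V,W')$, and take $L=\mathrm{Span}(B,W')$. In (A.4), use spare columns of $W$ for the matched pairs, and take the $v_a'$ orthogonal to all of $W$. If $\mathfrak m$ leaves some vector unmatched, this identifies $\tau_{\mathfrak m}$ on $U$ with the tensor $\Lambda$ of another pattern, so it vanishes there.

Thus only complete matchings contribute to (A.3) when the arguments are columns of $U$. It follows that $\mu$ is unchanged when those columns are replaced by the corresponding columns of frames $U'\perp(B,W)$.

For bounded $g$ and smooth, compactly supported $\psi$, let
$$a(t)=\mathrm E\big\{g(Y)\,\psi(\mathcal X[V,\ tU+\sqrt{1-t^2}\,W'])\big\}.$$
Assumption 1 permits differentiation under the expectation. By the chain rule, $a^{(s)}(0)$ is a finite sum of moments $\mu$ of the kind just considered, each with at most $s$ arguments from $U$. For $1\le s\le k$, this derivative is therefore unchanged when $U$ is replaced by $U'$.

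After the replacement, the frames $tU'+\sqrt{1-t^2}\,W'$ are orthogonal to $B$ for every $t$, so the function is constant by invariance. Hence $a^{(s)}(0)=0$. By (6), $\langle\Pi_sF_g,\psi\rangle=0$. Letting $\psi\to F_g$ in $L^2$ gives $\Pi_sF_g=0$ for all $1\le s\le k$ and all $g$. This contradicts $\ell(K)\le k$. $\square$

**Proof of Theorem 2.** We prove (i) more generally when the procedure is applied to $\mathcal X[A]$, where the $A_j$ are nonrandom and $\|A_j-I\|\to0$. When $k\ge3$, we also assume that $\|A_j^TA_j-\sigma_jI\|_F\to0$ for some scalars $\sigma_j$.

Suppose that, at the start of a round, $(I-P_{B_j})V_j\to0$ in probability for all $j$. We show that the same holds at its end. Condition on $V,W,N$. In terms of $\mathcal X$, the fixed arguments are the columns of $AE$, and the free ones run over the columns of $AN$.

*Sampling error.* For order $e\le2$, the array before zeroing satisfies the hypothesis of Lemma A.2(i), by Hölder's inequality. Removing a diagonal at most doubles the operator norm.

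For $e\ge3$, we verify the hypothesis of Lemma A.2(ii). We may assume that $H$ vanishes at repeated indices. Since $|h|\le1$, it suffices to bound the sixth moment of the pattern contracted with $H$. Apply Lemma A.3 with $h=1$ to the product of six copies of the pattern. Each term is a full contraction of six copies of $H$, one tensor of bounded Frobenius norm, and matrices
$$N_j^TA_j^TA_jN_j=\sigma_jI+\Delta_j,\qquad\|\Delta_j\|_F\to0.$$
Expand these sums. An identity matrix joining two indices of the same copy of $H$ gives zero. In every remaining term, each index joins two different tensors, counting the $\Delta_j$ as tensors. Cauchy–Schwarz bounds such a term by a constant times the product of their Frobenius norms. The sixth moment is thus at most $C\|H\|_F^6$.

There are finitely many patterns, and the constants do not depend on $h$. Writing $\mu_i=\mathrm ET_i$, we obtain $\sup_i\|\mu_i\|\le C$ and
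$$\sum_{i\le p}2^{-i}\|\hat\Sigma_i-\mu_i\mu_i^T\|\to0\quad\text{in probability}.$$

*The means.* Each column of $W_j$ and $N_j$ is uniform on the unit sphere of $V_j^\perp$. By concentration on the sphere, the largest length of their projections on $\mathrm{Span}(B_j)$ tends to zero in probability. Hence there are exact frames $E^0$ with $\|E-E^0\|\to0$ in probability. Their $K$ is proper, because fewer than $d$ directions have been chosen. Let $U$ and $\Lambda_i$ refer to $E^0$.

Apply (A.3) to $\mu_i$. In the terms with $\mathfrak m\ne\emptyset$, zeroing repeated indices removes the scalar part of $N_j^TA_j^TA_jN_j$. These terms therefore tend to zero in Frobenius norm if $k\ge3$, and in operator norm if $k=2$.

For fixed $i$, the term with $\mathfrak m=\emptyset$ equals $\Lambda_i[N]+o_P(1)$ in Frobenius norm before zeroing. This follows from Lemma A.3 and $N^TE^0\to0$. The entries of $\Lambda_i[N]$ with a repeated index have squared sum at most $C\max_{j,a}|P_{B_j}N_je_a|^2=o_P(1)$. By dominated convergence over $i$,
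$$\sum_{i\le p}2^{-i}\big\|\hat\Sigma_i-\Lambda_i[N]\Lambda_i[N]^T\big\|\to0\quad\text{in probability}.\tag{A.5}$$

*The new direction.* Since $E_j^TU_j\to0$, we have $N_jN_j^TU_j-U_j\to0$. By Lemma A.4 and (A.5), the selected feature has $2^{-i}\|\hat\Sigma_i\|\ge c_0/2$ with probability tending to one. Using (A.5) again, $\hat u$ is within $o_P(1)$ of the column space of $\Lambda_i[N]$, which lies in $\mathrm{Span}(N_j^TU_j)$. Hence $N_j\hat u$ is within $o_P(1)$ of $\mathrm{Span}(B_j)$, and the induction is complete.

After $d$ rounds, each $V_j$ is a frame asymptotically contained in $\mathrm{Span}(B_j)$, and their sizes add up to $\sum_jd_j$. This proves (i).

*Standardization.* From each additional predictor take the mode-$j$ fibre whose other indices equal one. It has the form $\lambda_jS_j^Tx$, where $\lambda_j>0$ is a constant and $x$ is distributed as a fibre of $\mathcal X$. Its sample second moment is $\hat\Omega_j=\lambda_j^2S_j^T\hat\Gamma_jS_j$, where $\hat\Gamma_j$ is that of $x$.

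By Lemma A.2(i), $\|\hat\Gamma_j-I\|\to0$ with $p^{1+\delta}$ predictors. Summing the variances of the entries shows that $\|\hat\Gamma_j-I\|_F\to0$ with $p^{2+\delta}$ predictors. The matrix $O_j=\lambda_j\hat\Gamma_j^{1/2}S_j\hat\Omega_j^{-1/2}$ is orthogonal, and
$$S_j\hat\Omega_j^{-1/2}=\lambda_j^{-1}O_jA_j,\qquad A_j=O_j^T\hat\Gamma_j^{-1/2}O_j.$$
Standardizing by the $\hat\Omega_j^{-1/2}$ thus produces a scalar multiple of $(\mathcal X[O])[A]$. Dividing by the root mean square of one entry, computed on further predictors, makes the scalar tend to one. The pair $(\mathcal X[O],Y)$ follows the same model with frames $O_j^TB_j$. The general form of (i), applied conditionally on the additional predictors, proves (ii). $\square$

**Proof of Theorem 3.** Reveal $(c,G)$. Put $f_U=f(y\mid\mathcal X[V,U])$ and $f_0=\mathrm E(f_U\mid\mathcal F)$. Then $L_U=f_U/f_0$ and
$$\kappa=\int\mathrm E\{f_0^{-1}\mathrm{cov}(f_U,f_{U'}\mid\mathcal F)\}\,d\nu(y).$$
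For $1\le s<k^*$ we have $\int g(y)\,\Pi_sf_U\,d\nu=\Pi_sF_g=0$ for all bounded $g$. By separability, $\Pi_sf_U=0$ for almost every $y$. This remains true when $Y$ is replaced by a function of $Y$.

Rotating the columns of $U_j$ or $U_j'$ does not change the spaces of given weight. We may therefore expand $f_U$ and $f_{U'}$ in bases in which each $U_j^TU_j'$ is diagonal. In these bases, a Hermite product of weight $s$ in the variables of positive weight is correlated only with its counterpart. The correlation is at most $\max_j\|U_j^TU_j'\|^s$ in absolute value. These variables are jointly independent of $\mathcal F$, so
$$|\mathrm{cov}(f_U,f_{U'}\mid\mathcal F)|\le\gamma^{k^*}\{\mathrm E(f_U^2\mid\mathcal F)\,\mathrm E(f_{U'}^2\mid\mathcal F)\}^{1/2}\le\gamma^{k^*}\bar f(y)f_0.$$
Thus $|\kappa|\le\chi\gamma^{k^*}$. Since $k^*\ge2$ by Theorem 4(i), Lemma A.1 applies. $\square$

**From estimation to testing.** In the problem of Theorem 3, for a fixed link, choose $g$ with $F_g\ne\Pi_0F_g$. Choose a bounded Lipschitz $\psi$ close enough to $F_g$ that $\beta=\langle F_g-\Pi_0F_g,\psi\rangle>0$.

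Under $\mathbb P_0$, the mean of $g(Y)\psi(\mathcal X[V,U'])$ is $\langle\Pi_0F_g,\psi\rangle$ for all frames $U'\perp V$. Under $\mathbb P_1$, given $U$, the mean is Lipschitz in $U'$ and exceeds this value by $\beta$ at $U'=U$. A consistent estimator, together with a fixed net of bases, gives a list of frames of bounded length that contains one close to $U$. Averages on fresh observations then distinguish the two laws with error tending to zero.

In the problem of Theorem 1(ii), the absolute value of the average of $Y\mathcal X[\hat B]$ on fresh observations does the same.

**Proof of Theorem 4.** (i) Given $R$, take $K_j=\{0\}$ for $j\in R$ and $K_j=\mathbb R^{d_j}$ otherwise. For a Hermite product, let $k_j$ be its total degree in the variables $G^J$ with $j\in J$. Its weight is $\sum_{j\in R}k_j$.

Changing the signs of all $G^J$ with $j\in J$ changes the sign of $\mathcal X$, and multiplies the product by $(-1)^{k_j}$. Doing this for two modes in turn leaves $F_g$ unchanged. Hence, in every product occurring in $F_g$, all the $k_j$ have the same parity. Moreover, only variables with $J\in\mathcal J$ occur.

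If the $k_j$ are odd, the weight is at least $|R|$. If they are even and the weight is positive, the product involves a variable with $J\cap R\ne\emptyset$. Then $k_j\ge2$ for every $j\in J\cap R$, and the weight is at least $2|J\cap R|$. Thus $\ell(K)$ is at least the minimum in (7).

(ii) Let $\eta=\langle\mathcal X[B],\theta\rangle$. Taking $g(y)=\cos ty$ and $g(y)=\sin ty$ shows that the span of the $F_g$ contains $\cos\{t\phi(\eta)\}$ and $\sin\{t\phi(\eta)\}$ for all $t$. Since $\phi$ is injective, this span is dense in $L^2(\sigma(\eta))$. Therefore $\ell(K)\le s$ whenever $s\ge1$ and either $\Pi_s\eta$ or $\Pi_s(\eta^2)$ is nonzero.

Let $K$ be proper, put $R=\{j:K_j\ne\mathbb R^{d_j}\}$, and express $\theta$ in the bases $(V_j,U_j)$. By the full rank assumption, for each $j\in R$ there is a nonzero entry of $\theta$ whose $j$-th index belongs to $U_j$. The entries of $\mathcal X[V,U]$ are orthonormal in $L^2$, and each has weight equal to its number of $U$-indices. Hence $\ell(K)\le|R|$.

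Now let $J\in\mathcal J$ and $j\in J\cap R$. Take a nonzero entry $\theta_i$ whose $j$-th index belongs to $U_j$, and let $u_1,\dots,u_m$ be the corresponding columns. Choose $\pi\ni J$ and $l$ with $\mathrm P(c_l^\pi\ne0)>0$, and put $\zeta=G^J(u_J;l_J)$.

By (5), $\eta=\zeta\eta_1+\eta_0$, where $(\eta_0,\eta_1)$ is independent of $\zeta$. The coefficient of $\prod_{J'\in\pi}G^{J'}(u_{J'};l_{J'})$ in $\eta$ is $\theta_ic_l^\pi$, so $\eta_1$ is not almost surely zero. Consequently,
$$\mathrm E\{\eta^2(\zeta^2-1)\}=2\,\mathrm E\eta_1^2>0.$$
The weight of $\zeta^2-1$ lies between $2$ and $2|J\cap R|$, so $\ell(K)\le2|J\cap R|$. Thus $\ell(K)\le k_0$ for every proper $K$, and (i) gives equality.

(iii) Each $F_g$ is a constant plus an odd function of $\mathcal X[B]$. In the proof of (i), with $R=\mathcal M$, every product of positive weight therefore has all $k_j$ odd. Its weight is at least $m$. $\square$

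**Proof of Corollary 1.** Part (i) follows from Theorems 2 and 4.

For (ii), $Y$ has the same marginal law under $\mathbb P_0$ and $\mathbb P_1$, with all moments finite. This proves the claim about censoring. The censored response has $\chi\le p^{\delta/2}+1$, and $D^{k_0/2-1}\le p^{\delta/2-\delta/m}$. Theorem 3 applies.

For (iii), first note that $k_0=k^*$ does not depend on the representation. A jointly spherical array has a representation with $\mathcal J=\{\mathcal M\}$, which gives $k_0=3$. Any other array uses a partition of $\{1,2,3\}$ with more than one block, and such a partition contains a singleton. The minimum in (7) is then $2$ for $R=\mathcal M$, and is at most $|R|\le2$ for every other $R$. $\square$
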